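# Existence of Weakly Efficient Solutions in Invex Vector Optimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the existence theorem of dos Santos, Rojas-Medar and Ruiz-Garzón for invex vector optimization on a nonempty closed, convex, bounded subset of a reflexive Banach space. The theorem assumes that the invexity kernel vanishes on the diagonal and that the associated descent sets are convex. We show that these assumptions make each positive linear scalarization of the objective quasiconvex, so that weak compactness yields a solution. The proof needs neither the KKM-Fan theorem, nor a variational-like inequality, nor continuity of the kernel.

*Key words:* Vector optimization, Weak efficiency, Invexity, Quasiconvexity, Scalarization.

## 1 Introduction

A common way to show that a vector optimization problem has a solution is to solve an associated variational or variational-like inequality. This approach appears in Chen and Craven [3] and Kazmi [7]. In the nonsmooth case, Ansari and Yao [1] combine it with a fixed point theorem, and Liu, Kim and Huang [8] combine it with the KKM-Fan theorem.

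The result that concerns us is Theorem 3.9 of dos Santos, Rojas-Medar and Ruiz-Garzón [10]; see also their later paper with Rufián-Lizana [11]. It provides a weakly efficient solution for an invex, strongly compactly Lipschitz objective on a closed, convex, bounded subset of a reflexive space. The kernel is assumed to be continuous and zero on the diagonal, and certain descent sets are assumed to be convex. The proof in [10] passes to a variational-like inequality. It then uses the upper semicontinuity of the Clarke derivative and the KKM-Fan theorem, which rests on an equivalent of Brouwer's theorem.

We prove the full theorem without these tools. The point is that its hypotheses force every positive linear scalarization of the objective to have convex sublevel sets. These sets are nested and weakly compact, so they have a common point, and that point is a solution. We quote only two textbook facts, both of which the original argument also needs.

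The techniques are classical. Linear scalarization and the use of weak compactness can be found in Jahn [6], and Weierstrass-type theorems for weak efficiency in Gutiérrez and López [5]. Proposition 3.4 below is an analogue of the fact that pseudoconvex functions are quasiconvex (Mangasarian [9]). The contradiction that ends its proof is the one used in [10] to verify the KKM covering condition. Our contribution is to apply it to sublevel sets, which makes the rest of that argument unnecessary. We know of no earlier proof of the theorem along these lines.

Section 2 sets out the problem and the notation. Section 3 contains the proof and a comparison with [10].

## 2 Preliminaries

Throughout, $X$ and $Y\neq\{0\}$ are real Banach spaces, $K\subset X$ is nonempty, and $P\subset Y$ is a pointed convex cone with $\operatorname{int}P\ne\emptyset$. The cone need not be closed. Its dual cone is
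$$P^*=\{\omega^*\in Y^*:\ \omega^*(p)\ge 0\ \text{ for all }p\in P\}.$$
Given $f:X\to Y$, we study the problem
$$\text{Minimize } f(x)\quad\text{subject to } x\in K. \tag{VP}$$
A point $x_0\in K$ is a **weakly efficient solution** of (VP) if no $x\in K$ satisfies $f(x_0)-f(x)\in\operatorname{int}P$.

If a real function $\theta$ is Lipschitz near $x$, its **Clarke derivative** [4] in the direction $d$ is
$$\theta^0(x;d)=\limsup_{z\to x,\ t\downarrow 0}\frac{\theta(z+td)-\theta(z)}{t}.$$
The existence proof uses only one property of this derivative, namely the evident identity $\theta^0(x;0)=0$. The values of $f$ outside $K$ serve only to define it.

## 3 Existence of weakly efficient solutions

We use the same notion of invexity as [10].

**Definition 3.1** *Let $\eta:K\times K\to X$ satisfy $\eta(y,x)\in T_K(x)$, where $T_K(x)$ is the Clarke tangent cone to $K$ at $x$.*

(1) *A real function $\theta$ is **invex** on $K$ with respect to the kernel $\eta$ if it is locally Lipschitz on $K$ and*
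$$\theta^0(x;\eta(y,x))\le\theta(y)-\theta(x)\qquad\text{for all }x,y\in K.$$

(2) *The map $f$ is **$P$-invex** on $K$ with respect to $\eta$ if $\omega^*\circ f$ is invex on $K$ with respect to $\eta$ for every $\omega^*\in P^*$.*

The two textbook facts are the following; see [2, Lemma 1.3 and Corollary 3.22].

**Lemma 3.2** (Hahn-Banach) *If $C\subset Y$ is nonempty, open and convex, and $0\notin C$, then some $\omega^*\in Y^*$ is strictly positive on $C$.*

**Lemma 3.3** *Every closed, convex, bounded subset of a reflexive Banach space is weakly compact.*

The next observation is the key to the proof.

**Proposition 3.4** *Let $K$ be convex and let $\theta$ be invex on $K$ with respect to $\eta$. Suppose that, for every $x\in K$, we have $\eta(x,x)=0$ and the descent set*
$$\Phi(x)=\{y\in K:\ \theta^0(x;\eta(y,x))<0\}$$
*is convex. Then $\theta$ is quasiconvex on $K$, that is, $\{x\in K:\theta(x)\le\lambda\}$ is convex for every $\lambda\in\mathbb R$.*

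**PROOF.** Otherwise there are $y,z\in K$ and a point $x$ of the segment $[y,z]$ with $\theta(y)<\theta(x)$ and $\theta(z)<\theta(x)$. By invexity,
$$\theta^0(x;\eta(y,x))\le\theta(y)-\theta(x)<0,$$
so $y\in\Phi(x)$. In the same way $z\in\Phi(x)$. Since $\Phi(x)$ is convex, it contains $x$. This is impossible, because $\theta^0(x;\eta(x,x))=\theta^0(x;0)=0$. ■

We can now prove the main result. It is Theorem 3.9 of [10] with two hypotheses omitted: that $\eta$ is continuous and that $f$ is strongly compactly Lipschitz. The local Lipschitz property contained in Definition 3.1 is all the regularity we need.

**Theorem 3.5** *Suppose that $X$ is reflexive, that $K$ is nonempty, closed, convex and bounded, and that $f$ is $P$-invex on $K$ with respect to a kernel $\eta$ with $\eta(x,x)=0$ for all $x\in K$. Suppose also that*
$$\Phi(x,\omega^*)=\{y\in K:\ (\omega^*\circ f)^0(x;\eta(y,x))<0\}$$
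*is convex for all $x\in K$ and $\omega^*\in P^*\setminus\{0\}$. Then (VP) has a weakly efficient solution.*

**PROOF.** Since $P$ is pointed, $P\neq Y$, and so $0\notin\operatorname{int}P$. Lemma 3.2 gives $\omega^*\in Y^*$ that is strictly positive on $\operatorname{int}P$. A convex set with nonempty interior lies in the closure of its interior, so $\omega^*\in P^*\setminus\{0\}$. Put $\theta=\omega^*\circ f$ and
$$S(u)=\{x\in K:\ \theta(x)\le\theta(u)\},\qquad u\in K.$$

Each $S(u)$ is bounded and contains $u$. It is closed because $\theta$ is continuous on the closed set $K$, and it is convex by Proposition 3.4. By Lemma 3.3 it is weakly compact. These nonempty weakly compact sets are totally ordered by inclusion, so they have a common point $x_0$.

For every $u\in K$ we then have $\omega^*(f(x_0)-f(u))\le0$, and therefore $f(x_0)-f(u)\notin\operatorname{int}P$. ■

The following remarks compare this argument with [10] and are not part of the proof.

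**Remark 3.6** It is enough to assume the invexity of $\omega^*\circ f$ and the convexity of the sets $\Phi(x,\omega^*)$ for a single $\omega^*\in P^*\setminus\{0\}$. Indeed, such a functional maps $\operatorname{int}P$ onto an open subset of $\mathbb R$ contained in $[0,\infty)$. It is therefore strictly positive on $\operatorname{int}P$, and the proof applies to it unchanged.

**Remark 3.7** In [10] the KKM-Fan theorem is applied to the sets
$$G(y)=\bigcup_{\omega^*\in P^*\setminus\{0\}}\{x\in K:\ (\omega^*\circ f)^0(x;\eta(y,x))\ge0\},$$
whose weak compactness is inferred from closedness in norm. These sets can fail to be weakly closed, even under all the hypotheses of [10].

To see this, let $K$ be the closed unit ball of $\ell^2$, with standard basis $(e_n)$, and take
$$Y=\mathbb R,\qquad P=[0,\infty),\qquad \eta(y,x)=y-x,\qquad f(x)=12\|x\|^4-x_1 .$$
The function $f$ is real-valued, smooth and convex, and each descent set is cut out of $K$ by a strict affine inequality. Hence the hypotheses hold. Differentiation gives
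$$G(e_1)=\{x\in K:\ g(x)\ge0\},\qquad g(x)=48\|x\|^2\,(x_1-\|x\|^2)-(1-x_1).$$
For $n\ge2$ we have $g\big((e_1+e_n)/4\big)=0$. These points converge weakly to $e_1/4$, where $g=-3/16$. Thus $G(e_1)$ is not weakly closed. The sets $S(u)$ avoid this difficulty because they are convex.

**Conclusions:** On a convex set, an invex function is quasiconvex whenever its kernel vanishes on the diagonal and its descent sets are convex. The existence theorem of [10] therefore follows by minimizing one continuous quasiconvex function over a weakly compact convex set. This proves the theorem in full, with fewer hypotheses and with no fixed point argument.
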